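\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsfonts}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{A Short Proof of Logarithmic Regret for Differentially-Private Decentralized Learning in Multicast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $O(\log T)$ regret bound of Ziaeddini, Yakimenka, and Kliewer for private decentralized learning with a row-stochastic weight matrix. The proof needs no consensus error recursion: within each epoch, the decrease in squared distance produced by averaging absorbs the error caused by disagreement. The constant is explicit, and the additive term of the original bound disappears. We also show that the original statement needs a restriction on the learning rate, and that our proof covers exactly the range in which the statement is true.
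\end{abstract}

\section{Introduction}

In decentralized learning (DL), clients train a common model by alternating local gradient steps with averaging over their neighbors. Differential privacy (DP) is obtained by perturbing the exchanged models. Over wireless links with unequal gains, the averaging matrix is in general only row-stochastic. Mai and Abed \cite{MA} remove the resulting bias by rescaling the gradients, and Xiong \emph{et al.} \cite{Xiong} combine such rescaling with Laplace noise.

Ziaeddini, Yakimenka, and Kliewer \cite{ZYK} introduced a power-controlled version with Gaussian noise. For $K$ nodes and the learning rate $\gamma_t=1/(\mu\theta t)$, their main result \cite[Thm.~2]{ZYK} bounds the expected regret of every node by
\begin{equation}\label{eq:source}
U_1+U_2(1+\log T),\quad U_2=O\Big(K^3mG^2\ln\frac{1.25}{\delta}\Big),
\end{equation}
where, in the notation recalled below,
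\[
U_1=\frac{\xi CG}{1-\xi}\Big(2(K+\theta)\sum_{i=1}^K\|\bx_{i,0}\|+K\theta L\Big).
\]
Their argument is a sketch that rests on Lemmas 3 and 4 of \cite{Xiong}. The extended version \cite{ZYK2} also reports logarithmic regret. We neither use nor assess the proofs in \cite{Xiong,ZYK2}.

The usual analysis of such algorithms has two parts (see, e.g., \cite{NOP,MA} and, recently, \cite[Lems.~3.1 and 3.4]{Wu}). One part bounds the distance of each node from the network average. It unrolls the iteration, accounts for the projections, and estimates a convolution of the learning rates with the mixing rate. The other part proves a descent inequality at the average. The two are then combined and transferred back to the nodes.

The contribution of this paper is a proof that needs only the descent inequality. We keep the gap in Jensen's inequality, which is normally discarded there, and cancel the disagreement against it by completing a square. The network average, the projection errors, the convolution, and the initial models never have to be estimated. We obtain \eqref{eq:source}, even without $U_1$, whenever $\theta<2K$. This condition is absent from \cite{ZYK}, but Section~\ref{sec:tight} shows that \eqref{eq:source} is false on every network when $\theta\ge2K$. With $\gamma_t=1/(\mu Kt)$, our bound holds for all $\theta$.

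The ingredients have earlier sources. The closest is the work of Nedi\'c and Liu \cite[Lems.~2 and 3]{NL}, building on Touri and Nedi\'c \cite{TN}. They study consensus without cost functions by comparing the same Jensen gap with the largest disagreement. Lemma~\ref{lem:avg} is a variant of their estimate, with mixing constants in place of path lengths. For symmetric weights, Yuan \emph{et al.} \cite{YLY} also treat averaging and descent through one function. Completing a square to absorb a first-order error is familiar from random projection methods \cite{Nedic}, and the final telescoping sum is that of Hazan \emph{et al.} \cite{HAK}.

\section{System Model}

We use the model of \cite{ZYK}. The nodes $\mathcal V=\{1,\dots,K\}$, $K\ge2$, form a fixed, strongly connected graph with links in both directions. Node $i$ has a set $\mathcal N_i$ of $d_i$ neighbors, a power budget $p_i$, and a differentiable cost $f_i:\mathbb R^m\to\mathbb R$. The link from $j$ to $i$ has gain $|h_{ji}|>0$. The nodes seek the minimizer $\bx^*$ of $F=\sum_i f_i$ over a set $\Omega\subseteq\mathbb R^m$.

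\begin{assumption}\label{a:sc}
There is $\mu>0$ such that, for all $i$, $\bx$, and $\by$,
\[
f_i(\by)\ge f_i(\bx)+\nabla f_i(\bx)^\top(\by-\bx)+\frac\mu2\|\by-\bx\|^2 .
\]
\end{assumption}

\begin{assumption}\label{a:omega}
$\Omega$ is a nonempty closed convex set of diameter at most $L$, and $\|\nabla f_i\|\le G$ on $\Omega$ for all $i$.\footnote{In \cite{ZYK} the gradient bound is imposed at the iterates. This is equivalent: the Gaussian noise places each iterate after the first in any nonempty relatively open subset of $\Omega$ with positive probability, and $\nabla f_i$ is continuous.}
\end{assumption}

If node $i$ holds the model $\bx_{i,t}$ in epoch $t$, its expected regret is
\[
\mathbb R_i(T)=\sum_{t=1}^T\E\big[F(\bx_{i,t})-F(\bx^*)\big].
\]

\section{Algorithm and Proposed Analysis}

In the algorithm of \cite{ZYK}, node $j$ spends a fixed fraction $\alpha_j\in(0,1]$ of its power on its model. It spends the remainder $\beta_j=1-\alpha_j$ on fresh independent noise $\boldsymbol\eta_{j,t}\sim\mathcal N(\mathbf 0,\sigma_{j,t}^2I_m)$, with $\sigma_{j,t}$ proportional to $\gamma_t$. Set $\bw_{j,t}=\sqrt{\beta_j/\alpha_j}\,\boldsymbol\eta_{j,t}$ and $\bg_{i,t}=\nabla f_i(\bx_{i,t})$. The update is
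\begin{equation}\label{eq:update}
\bx_{i,t+1}=\Pi_\Omega\Big(\sum_{j=1}^K a_{ij}(\bx_{j,t}+\bw_{j,t})-\gamma_t\frac{\bg_{i,t}}{z_{ii,t}}\Big),
\end{equation}
where $\Pi_\Omega$ is the Euclidean projection, $A=[a_{ij}]$, and $z_{ii,t}=[A^t]_{ii}$. We use \eqref{eq:update} only for $t\ge1$ and allow arbitrary, possibly random, $\bx_{i,1}\in\Omega$.

The matrix $A$ is row-stochastic. Its diagonal entries are $a_{ii}=1-d_i/R>0$, and the rest of row $i$ is divided among $j\in\mathcal N_i$ in proportion to $|h_{ji}|\sqrt{\alpha_jp_j}$.\footnote{The positive diagonal assumed in \cite{ZYK} requires $R>\max_i d_i$, rather than the equality written there. In \cite{ZYK2}, $R$ is replaced by $d_i+1$. Our proofs apply to either choice.} Thus $A$ is irreducible and aperiodic. By the convergence theorem for finite Markov chains \cite[Thm.~4.9]{LP}, there are a positive probability vector $\pi$ with $\pi^\top A=\pi^\top$ and constants $C>0$, $0<\xi<1$ such that
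\begin{equation}\label{eq:mix}
|[A^t]_{ij}-\pi_j|\le C\xi^t\quad\text{for all } i,j \text{ and } t\ge0 .
\end{equation}
As in \cite{ZYK}, $\theta$ is an upper bound on all $1/z_{ii,t}$. Taking $t=1$ and $t\to\infty$ gives
\begin{equation}\label{eq:theta}
a_{ii}\ge1/\theta,\qquad \pi_i\ge1/\theta .
\end{equation}
In particular, $\theta\ge K$.

\subsection{Privacy Noise Analysis}

The per-epoch privacy level assigned in \cite{ZYK} to the link from $j$ to $i$ is
\[
\epsilon_{ij}=\frac{2G\gamma_t\theta|h_{ji}|\sqrt{\alpha_jp_j}}{\sqrt{\sum_{k\in\mathcal N_i}|h_{ki}|^2\beta_kp_k\sigma_{k,t}^2}}\sqrt{2\ln\frac{1.25}{\delta}},
\]
where $0<\delta<1$. It does not depend on $t$, and the power allocation keeps it finite. We use this formula only as a description of the noise level. Let $\epsilon>0$ be the smallest $\epsilon_{ij}$ over all links. Squaring, clearing the denominator, and keeping only the term $k=j$ gives
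\begin{equation}\label{eq:noise}
\E\|\bw_{j,t}\|^2=\frac{m\beta_j\sigma_{j,t}^2}{\alpha_j}\le\nu(\gamma_t\theta G)^2,
\end{equation}
where $\nu=8m\epsilon^{-2}\ln(1.25/\delta)$.

\subsection{Convergence Rate Analysis}

We first quantify what is gained by averaging $K$ fixed vectors once. Let $\tau=2\sqrt C/(1-\sqrt\xi)$.

\begin{lemma}\label{lem:avg}
For any vectors $\bx_1,\dots,\bx_K$, let $\bv_i=\sum_ja_{ij}\bx_j$ and $\rho=\max_{i,k}\|\bx_i-\bx_k\|$. Then
\[
\sum_i\pi_i\|\bv_i\|^2\le\sum_i\pi_i\|\bx_i\|^2-\frac{\rho^2}{\theta^2\tau^2}.
\]
\end{lemma}

\begin{proof}
Put $r^2=\sum_j\|\bx_j-\bv_j\|^2$. The variance identity gives
\begin{align*}
\sum_ja_{ij}\|\bx_j\|^2-\|\bv_i\|^2&=\sum_ja_{ij}\|\bx_j-\bv_i\|^2\\
&\ge a_{ii}\|\bx_i-\bv_i\|^2 .
\end{align*}
Multiply by $\pi_i$ and sum. By $\pi^\top A=\pi^\top$ and \eqref{eq:theta}, the decrease is at least $r^2/\theta^2$, so it suffices to show $\rho\le\tau r$.

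The sum $\sum_sA^s(I-A)$ telescopes, and all rows of $A^s$ have the same limit. Hence
\[
\bx_i-\bx_k=\sum_{s\ge0}\sum_j\big([A^s]_{ij}-[A^s]_{kj}\big)(\bx_j-\bv_j).
\]
For each $s$, the coefficient vector has $\ell_1$-norm at most $2$ and, by \eqref{eq:mix}, $\ell_\infty$-norm at most $2C\xi^s$. Its $\ell_2$-norm is therefore at most $2\sqrt{C\xi^s}$. Cauchy--Schwarz gives $\rho\le\sum_s2\sqrt{C\xi^s}\,r=\tau r$.
\end{proof}

We leave the constant in the learning rate free and call it $\kappa$. The choice in \cite{ZYK} is $\kappa=\theta$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:sc} and \ref{a:omega} hold, and let $\gamma_t=1/(\mu\kappa t)$ with $0<\kappa<2K$. Then, for all $i\in\mathcal V$ and $T\ge1$,
\[
\mathbb R_i(T)\le U_2(1+\log T),
\]
where, with $\lambda=1-\kappa/(2K)$ and $M=1+\nu+9K^2\tau^2$,
\begin{equation}\label{eq:U}
U_2=\frac{G^2}{\lambda\mu}\Big(\frac{\theta^2M}{2\kappa}+\frac{K\theta C\xi}{1-\xi}\Big).
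\end{equation}
\end{theorem}

\begin{proof}
Translate and subtract constants so that $\bx^*=\mathbf 0$ and $f_j(\mathbf 0)=0$ for all $j$. For $\bx\in\Omega$, optimality gives $\nabla F(\mathbf 0)^\top\bx\ge0$. Strong convexity at $\mathbf 0$ and at $\bx$ then yields
\begin{equation}\label{eq:growth}
\frac{K\mu}2\|\bx\|^2\le F(\bx)\le KG\|\bx\|-\frac{K\mu}2\|\bx\|^2 .
\end{equation}
In particular, $\|\bx\|\le G/\mu$ on $\Omega$.

Let $V_t=\sum_j\pi_j\|\bx_{j,t}\|^2$. Fix $t$, omit it from $\bx_{j,t}$, $\bg_{j,t}$, and $\gamma_t$, and take $\bv_j\in\Omega$ and $\rho$ as in Lemma~\ref{lem:avg}. Write $\E_t$ for expectation over the noise of epoch $t$. The projection does not increase norms and the noise is centered, so \eqref{eq:update} and \eqref{eq:noise} give
\[
\E_t\|\bx_{j,t+1}\|^2\le\|\bv_j\|^2-\frac{2\gamma\,\bg_j^\top\bv_j}{z_{jj,t}}+(1+\nu)(\gamma\theta G)^2 .
\]
Multiply by $\pi_j$, sum, and apply Lemma~\ref{lem:avg}. Since $|\pi_j/z_{jj,t}-1|\le\theta C\xi^t$ and $|\bg_j^\top\bv_j|\le G^2/\mu$, we get
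\begin{equation}\label{eq:step}
\begin{aligned}
\E_tV_{t+1}\le{}&V_t-\frac{\rho^2}{\theta^2\tau^2}-2\gamma S\\
&+2\gamma B\xi^t+(1+\nu)(\gamma\theta G)^2,
\end{aligned}
\end{equation}
where $S=\sum_j\bg_j^\top\bv_j$ and $B=K\theta CG^2/\mu$.

To bound $S$, note that $\|\bv_j-\bx_j\|\le\rho$ and that $f_j+\frac\mu2\|\cdot\|^2$ is $2G$-Lipschitz on $\Omega$. By Assumption~\ref{a:sc}, for every node $k$,
\begin{align*}
\bg_j^\top\bv_j&\ge f_j(\bx_j)+\tfrac\mu2\|\bx_j\|^2-G\rho\\
&\ge f_j(\bx_k)+\tfrac\mu2\|\bx_k\|^2-3G\rho .
\end{align*}
Summing over $j$ gives $S+3KG\rho\ge F(\bx_k)+\frac{K\mu}2\|\bx_k\|^2$. For $k=i$, the right side is at least $F(\bx_i)$. For the $k$ that maximizes $\|\bx_k\|$, it is at least $K\mu V_t$, by \eqref{eq:growth}. Combining these two bounds with weights $\lambda$ and $1-\lambda$ gives
\begin{equation}\label{eq:S}
S\ge\lambda F(\bx_i)+\frac{\mu\kappa}2V_t-3KG\rho .
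\end{equation}

Insert \eqref{eq:S} into \eqref{eq:step}. The disagreement $\rho$ drops out, because
\[
6\gamma KG\rho-\frac{\rho^2}{\theta^2\tau^2}\le9K^2\tau^2(\gamma\theta G)^2 .
\]
Dividing by $2\gamma=2/(\mu\kappa t)$ and taking expectations leaves
\begin{align*}
\lambda\,\E F(\bx_{i,t})\le{}&\frac{\mu\kappa}2\big((t-1)\E V_t-t\,\E V_{t+1}\big)\\
&+B\xi^t+\frac{\theta^2G^2M}{2\mu\kappa t}.
\end{align*}
Sum over $t=1,\dots,T$. The first term telescopes to a nonpositive number, while $\sum_t\xi^t\le\xi/(1-\xi)$ and $\sum_t1/t\le1+\log T$.
\end{proof}

\begin{corollary}\label{cor:source}
The bound \eqref{eq:source} holds, even with $U_1$ replaced by $0$, in each of the following cases:
\begin{enumerate}
\item $\gamma_t=1/(\mu\theta t)$ and $\theta<2K$;
\item $\gamma_t=1/(\mu Kt)$ and $\theta$ is arbitrary.
\end{enumerate}
The implied constant depends only on $\mu$, $\epsilon$, $C$, $\xi$, and $\theta/K$.
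\end{corollary}

\begin{proof}
Take $\kappa=\theta$ or $\kappa=K$. Then \eqref{eq:U} gives
\[
U_2=O\Big(K^3G^2+KmG^2\ln\frac{1.25}\delta\Big).
\]
This implies \eqref{eq:source}, since $\ln(1.25/\delta)\ge\ln1.25$ and $U_1\ge0$.
\end{proof}

The second learning rate equals $1/(\mu'\theta t)$ with $\mu'=\mu K/\theta\le\mu$, and $\mu'$ also satisfies Assumption~\ref{a:sc}. Thus the formula of \cite{ZYK} works on every network once the strong convexity constant in it is taken small enough.

\section{Tightness Results}\label{sec:tight}

The proof of the regret bound is complete. This section shows only that the condition $\kappa<2K$ cannot be relaxed. The corresponding threshold for a single learner is classical in stochastic approximation \cite{Chung,NJLS}.

\begin{theorem}\label{thm:lower}
Fix any network, power allocation, and noise levels as above, and let $\gamma_t=1/(\mu\kappa t)$ with $\kappa\ge2K$. Take $m=1$, $\Omega=[-G/\mu,G/\mu]$, $f_j(x)=\mu x^2/2$, and $x_{j,1}=0$ for all $j$. Then there is $c>0$ such that $\max_i\mathbb R_i(T)\ge c\log^2T$ for all large $T$.
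\end{theorem}

\begin{proof}
Rescale so that $\mu=G=1$. Constants below may depend on everything except time. Let $y_{j,t}$ follow \eqref{eq:update} with the same start and noise but without projection. This is a centered Gaussian process. Put $W_t=\sum_j\pi_jy_{j,t}^2$, $\bar y_t=\sum_j\pi_jy_{j,t}$, and $u_t=(\E\bar y_t^2)^{1/2}$.

\emph{With positive probability, the projection is never active.} Apply Lemma~\ref{lem:avg} to the $y_{j,t}$. Since $v_jy_{j,t}\ge-\rho|y_{j,t}|$,
\begin{align*}
\E_tW_{t+1}&\le W_t-\frac{\rho^2}{\theta^2\tau^2}+2\gamma_t\theta\rho\sqrt{W_t}+\gamma_t^2\theta^2(W_t+\nu)\\
&\le W_t+c_1(1+W_t)/t^2 .
\end{align*}
In particular, $\E W_t$ is bounded. Before the process first leaves $[-1,1]^K$ we have $W_t\le1$, and at the exit time $W_t\ge1/\theta$. Suppose no exit has occurred by time $t_0$. By optional stopping, the conditional probability of a later exit is at most $\theta(W_{t_0}+2c_1\sum_{t\ge t_0}t^{-2})$. Fix $t_0$ large. With positive probability, the noise before $t_0$ is so small that no exit has occurred and this bound is below $1/2$. Hence, with some probability $q>0$, we have $x_{j,t}=y_{j,t}$ for all $j$ and $t$.

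\emph{The variance decays slowly.} We have $y_{i,t+1}=\sum_ja_{ij}y_{j,t}+O(1/t)$ in $L^2$. Unrolling and using \eqref{eq:mix}, the $L^2$-norm of $y_{j,t}-\bar y_t$ is $O(\sum_{s<t}\xi^{t-s}/s)=O(1/t)$. Since $\pi_j/z_{jj,t}=1+O(\xi^t)$, it follows that
\[
\bar y_{t+1}=\Big(1-\frac K{\kappa t}\Big)\bar y_t+e_t+\sum_j\pi_jw_{j,t},
\]
where $e_t$ is determined by the past and has $L^2$-norm $O(t^{-2})$. The last sum is independent of the past and has variance $b/t^2$. Here $b>0$, because the $\epsilon_{ij}$ are finite. Using $\kappa\ge2K$ and then Young's inequality,
\begin{align*}
u_{t+1}^2&\ge(1-1/t)u_t^2-O(t^{-2})u_t+b/t^2\\
&\ge\big(1-1/t-O(t^{-2})\big)u_t^2+b/(2t^2).
\end{align*}
Thus $tu_{t+1}^2\ge(1-O(t^{-2}))(t-1)u_t^2+b/(2t)$. From some index on, the factors $1-O(t^{-2})$ are positive and have a positive product. Therefore $u_t^2\ge c_2(\log t)/t$ for large $t$, with $c_2>0$.

\emph{The regret is large.} As $\bar y_t$ is Gaussian, $\mathbb P(|\bar y_t|\le qu_t/2)\le q/2$. So, with probability at least $q/2$, the two processes coincide and $|\bar y_t|>qu_t/2$. Since $W_t\ge\bar y_t^2$,
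\[
\sum_i\pi_i\mathbb R_i(T)\ge\frac K2\Big(\frac q2\Big)^3\sum_{t=1}^Tu_t^2\ge c\log^2T .\qedhere
\]
\end{proof}

Taking $\kappa=\theta$, Corollary~\ref{cor:source} and Theorem~\ref{thm:lower} show that \cite[Thm.~2]{ZYK} holds for all admissible costs and starting points if and only if $\theta<2K$. Heterogeneous links can violate this condition for every valid $\theta$. For example, take three fully connected nodes with $a_{ii}=1/3$. Suppose the amplitudes $|h_{ji}|\sqrt{\alpha_jp_j}$ equal $1$ for $j=1,2$ and $s$ for $j=3$. Then $\pi_3=s/(1+2s)$, so \eqref{eq:theta} forces $\theta\ge6=2K$ whenever $s\le1/4$. On such networks, the learning rate $1/(\mu Kt)$ restores logarithmic regret.

\begin{thebibliography}{99}

\bibitem{MA} V.~S. Mai and E.~H. Abed, ``Distributed optimization over directed graphs with row stochasticity and constraint regularity,'' \emph{Automatica}, vol.~102, pp.~94--104, 2019.

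\bibitem{Xiong} Y.~Xiong, J.~Xu, K.~You, J.~Liu, and L.~Wu, ``Privacy-preserving distributed online optimization over unbalanced digraphs via subgradient rescaling,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, no.~3, pp.~1366--1378, 2020.

\bibitem{ZYK} A.~Ziaeddini, Y.~Yakimenka, and J.~Kliewer, ``Differentially-private decentralized learning in heterogeneous multicast networks,'' arXiv:2509.21688, 2025.

\bibitem{ZYK2} A.~Ziaeddini, Y.~Yakimenka, and J.~Kliewer, ``A joint power-privacy control framework for decentralized learning over heterogeneous wireless multicasting networks,'' arXiv:2609.03245, 2026.

\bibitem{NOP} A.~Nedi\'c, A.~Ozdaglar, and P.~A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~4, pp.~922--938, 2010.

\bibitem{Wu} H.~Wu, C.~Yin, Y.~Dai, and L.~Wang, ``Optimal last-iterate rates for the projected decentralized stochastic subgradient method,'' arXiv:2611.11992, 2026.

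\bibitem{NL} A.~Nedi\'c and J.~Liu, ``Lyapunov approach to consensus problems,'' arXiv:1407.7585, 2014.

\bibitem{TN} B.~Touri and A.~Nedi\'c, ``Product of random stochastic matrices,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~2, pp.~437--448, 2014.

\bibitem{YLY} K.~Yuan, Q.~Ling, and W.~Yin, ``On the convergence of decentralized gradient descent,'' \emph{SIAM J. Optim.}, vol.~26, no.~3, pp.~1835--1854, 2016.

\bibitem{Nedic} A.~Nedi\'c, ``Random algorithms for convex minimization problems,'' \emph{Math. Program.}, vol.~129, pp.~225--253, 2011.

\bibitem{HAK} E.~Hazan, A.~Agarwal, and S.~Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Mach. Learn.}, vol.~69, pp.~169--192, 2007.

\bibitem{LP} D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd~ed. Providence, RI: American Mathematical Society, 2017.

\bibitem{Chung} K.~L. Chung, ``On a stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol.~25, no.~3, pp.~463--483, 1954.

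\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol.~19, no.~4, pp.~1574--1609, 2009.

\end{thebibliography}

\end{document}
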